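\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\ind}{\mathbb I}
\newcommand{\Was}{\mathcal W_1}
\newcommand{\nm}[1]{[\![#1]\!]}

\begin{document}
\begin{frontmatter}

\title{Large Population Limit of Conditional Mean-Field Type Control Problems at Quadratic Growth: Emergence of Major Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ centrally controlled agents that share a Markov chain, at the quadratic growth of linear quadratic and mean-variance theory. The coefficients are Lipschitz and asymptotically homogeneous, and the volatility may be controlled and degenerate. The cost is locally Lipschitz in the empirical law for the $1$-Wasserstein distance and Lipschitz in finitely many quadratic moments. It may be nonconvex and indefinite, but is assumed coercive after a quadratic adjustment. We prove that the optimal values converge and identify the limit, which need not be the value of the conditional mean-field type problem. It is the infimum over $k$ of the values of problems with $k$ additional major agents, whose individual noises have become common noise. The conditional mean-field type problem gives the limit for every such cost if and only if the homogeneous part of the dynamics, started from zero, cannot generate noise. For linear dynamics this fails whenever an agent's own control enters its diffusion. In a scalar example, the $N$-agent value is $4\sqrt2-6$ for every $N$, while the mean-field value is $0$. The usual limit remains valid for indefinite linear quadratic costs that have a definite equivalent cost, also after Lipschitz perturbations that are nondecreasing in the covariance.
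\end{abstract}

\end{frontmatter}

\section{Introduction}

A mean-field type control problem is an idealization of the problem faced by a planner who controls a large number of interacting agents. Its most developed form is the linear quadratic (LQ) problem, in which controls are square integrable and costs grow quadratically. The control weight of a stochastic LQ problem may be negative when the control enters the diffusion, as discovered by Chen et al.~\cite{CLZ}. Such indefinite problems can be treated by passing to an equivalent cost functional with definite weights, a method due to Yu~\cite{Yu} and adapted to mean-field models by Li et al.~\cite{LLY}.

When all agents are modulated by the same Markov chain, the population distribution stays random in the limit. For given dynamics, Nguyen et al.~\cite{NYH} proved that it converges to the law of one agent conditional on the history of the chain. This law of large numbers is the motivation for conditional mean-field type control. The indefinite LQ case was solved by Mei et al.~\cite{MWY} under uniform convexity. Guo et al.~\cite{GWW} solved it through two regime-dependent quadratic adjustments and applied it to conditional mean-variance portfolio selection. It is natural to ask whether the conditional mean-field type problem still describes the population once the planner is allowed to optimize.

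The answer is known to be positive in two situations. The first is the convex one: see Carmona and Delarue~\cite{CD}, and Huang and Yang~\cite{HY} for LQ problems with controlled diffusion and indefinite weights. The second is the subcritical one. Lacker~\cite{Lacker} and Djete et al.~\cite{DPT} allow nonconvex costs, but require coercivity in the control with an exponent strictly larger than the order of the Wasserstein distance in which the data are continuous. Djete~\cite{Djete} treats interaction through the controls for a compact control set. Rates of convergence for drift control are obtained in~\cite{DDJ,Munoz}. These results do not cover a quadratic control cost combined with a nonconvex function of the variance, where both exponents equal two.

This paper treats that critical case, for the class of data described in Section~\ref{sec:form}. The answer turns out to be negative in general. At bounded average cost, the planner can drive a single agent to size $\sqrt N$. This agent does not affect the limiting distribution or its mean, but it carries a fixed share of the variance. Its Brownian motion is then not averaged out and acts as a new common noise, which the planner may exploit. We prove that this is the only additional effect. The limit is therefore a problem with major and minor agents. In the usual models of this kind, which go back to Huang~\cite{Huang}, the major agent is part of the data. Here all agents are identical, and the major agents are created by the optimization.

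Our proof has two parts. Separating a regular part from a concentrating part follows the concentration-compactness idea of Lions~\cite{Lions}. The regular part must then be reproduced by one representative agent, without delay and along almost every path of the common noise. The idea of a mean-field flow that shadows a particle system appears in Munoz~\cite{Munoz}. Smoothing a flow of measures and averaging its coefficients is standard in superposition arguments~\cite{Figalli,Djete}. We combine these ideas with a supermartingale estimate for a $\chi^2$ divergence, which needs no ellipticity and allows the controls to concentrate in time.

Our results are the following.
\begin{itemize}
\item For Lipschitz, asymptotically homogeneous dynamics and for costs satisfying \ref{A2}--\ref{A3} below, the $N$-agent values converge to the infimum over $k$ of the values with $k$ major agents (Theorem~\ref{thm:limit}). The conditional mean-field value is the best that can be reached when the individual control energies are uniformly integrable.
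\item For such dynamics, the conditional mean-field value is the limit for all these costs if and only if the homogeneous part of the dynamics cannot generate noise from the zero state (Theorem~\ref{thm:quiet}). Otherwise the gap can be arbitrarily large. This can happen even with uncontrolled volatility.
\item We compute the gap in a scalar example and show that no fixed number of major agents suffices for all problems. For the LQ model of~\cite{GWW} with bounded regime-dependent inhomogeneous terms, the usual limit holds under Lipschitz perturbations that are nondecreasing in the covariance.
\end{itemize}

Section~\ref{sec:form} formulates the problems, and Section~\ref{sec:limit} identifies the limit. Section~\ref{sec:valid} decides when it equals the conditional mean-field value. Sections~\ref{sec:ex} and~\ref{sec:fin} contain examples and a financial application, and Section~\ref{sec:end} lists open questions. The longer proofs are in the appendices.

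\section{Problem Formulation}\label{sec:form}

Fix $T>0$. Let $\theta$ be a Markov chain on a finite set $\mathbb D$, with generator $(\lambda^{\ell j})$ and deterministic initial state. Let $\xi$ be a square-integrable $\R^n$-valued random variable, $W$ a multidimensional Brownian motion, and $(\xi^i,W^i)_{i\ge1}$ copies of $(\xi,W)$. All these objects are independent and defined on a product space. Filtrations are augmented as usual.

We write $z=(x,u)\in\R^n\times\R^m$ for a state-control pair. For a probability measure $\nu$ on $\R^{n+m}$, put $|\nu|_1=\int|z|\,\dd\nu$, and let $(\bar x,\bar u)$ be its mean. The $1$-Wasserstein distance is denoted by $\Was$. For $a=(a^1,\dots,a^N)$, put
\[
\langle a^i\rangle=\frac1N\sum_{i=1}^Na^i,\qquad \|a\|^2=\langle|a^i|^2\rangle .
\]
To treat running and terminal costs together, we set all controls equal to zero at time $T$, and write
\[
\mathfrak m(\dd t)=\dd t+\delta_T(\dd t),\qquad \nm{a}^2=\E\int_{[0,T]}|a_t|^2\,\mathfrak m(\dd t).
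\]
The arguments $(\theta_t,t)$ are often omitted. The constant $C$ never depends on $N$ and may change between occurrences.

Let $\mathbb F^N$ be generated by $\theta$ and $(\xi^i,W^i)_{i\le N}$. A control $u=(u^1,\dots,u^N)$ is admissible if it is $\mathbb F^N$-progressive and $\E\int_0^T\|u_t\|^2\dd t<\infty$. The states satisfy
\begin{equation}\label{eq:N}
\dd X^i_t=b_{\theta_t}(t,z^i_t,\nu^N_t)\,\dd t+\sigma_{\theta_t}(t,z^i_t,\nu^N_t)\,\dd W^i_t,\qquad X^i_0=\xi^i,
\end{equation}
where $z^i=(X^i,u^i)$ and $\nu^N_t=\langle\delta_{z^i_t}\rangle$. Write $h=(b,\sigma)$. All data are Borel, and all bounds below are uniform in $(\ell,t)$.
\begin{enumerate}[label=$\mathbf{(A\arabic*)}$,leftmargin=3em]
\item\label{A1} We have $|h_\ell(t,0,\delta_0)|\le C$ and $|h_\ell(t,z,\nu)-h_\ell(t,z',\nu')|\le C(|z-z'|+\Was(\nu,\nu'))$. The limit
\[
h^\infty_\ell(t,z)=(b^\infty_\ell,\sigma^\infty_\ell)(t,z)=\lim_{s\to\infty}s^{-1}h_\ell(t,sz,\delta_0)
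\]
exists uniformly for $t\in[0,T]$ and $|z|\le1$.
\end{enumerate}
Then $h^\infty$ is Lipschitz and positively homogeneous in $z$, and for every $\beta>0$,
\begin{equation}\label{eq:rec}
|h(z,\nu)-h^\infty(z)|\le\beta|z|+C_\beta+C|\nu|_1 .
\end{equation}
We freely use the existence, moment and stability estimates given by the Burkholder--Davis--Gundy and Gronwall inequalities. In the norm $\|\cdot\|$ their constants do not depend on $N$, since $\Was(\langle\delta_{z^i}\rangle,\langle\delta_{\tilde z^i}\rangle)\le\|z-\tilde z\|$.

A cost is a triple $(\psi,F,G)$, where $\psi$ lists the quadratic moments that enter it.
\begin{enumerate}[label=$\mathbf{(A\arabic*)}$,leftmargin=3em,start=2]
\item\label{A2} The function $\psi_\ell(t,z)\in\R^p$ satisfies $\psi(sz)=s^2\psi(z)$ for $s\ge0$, and $|\psi(z)-\psi(z')|\le C(|z|+|z'|)|z-z'|$. The real functions $F_\ell(t,\nu,y)$ and $G_\ell(\nu,y)$, $y\in\R^p$, are bounded at $(\nu,y)=(\delta_0,0)$, and both satisfy
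\[
|F(\nu,y)-F(\nu',y')|\le C|y-y'|+C(1+|\nu|_1+|\nu'|_1)\Was(\nu,\nu').
\]
\end{enumerate}
The choice $\psi(z)=zz^\top$ covers LQ costs and Lipschitz functions of the law and the covariance. For a measure-valued process $\nu$ and an $\R^p$-valued process $y$, put
\[
\mathcal C(\nu,y)=\E\Bigl[\int_0^TF_{\theta_t}(t,\nu_t,y_t)\,\dd t+G_{\theta_T}(\nu_T,y_T)\Bigr].
\]
By \ref{A2},
\begin{equation}\label{eq:cont}
|\mathcal C(\nu,y)-\mathcal C(\nu',y')|\le C\,\E\int|y-y'|\,\dd\mathfrak m+C\,\nm{1+|\nu|_1+|\nu'|_1}\,\nm{\Was(\nu,\nu')}.
\end{equation}

The weights may be indefinite. As in~\cite{GWW}, we use two families $H_\ell(t),K_\ell(t)$ of symmetric matrices, Lipschitz in $t$. With $|x|_H^2=x^\top Hx$, define
\begin{align*}
w_\ell(t,\nu)&=\int|x-\bar x|^2_{H_\ell(t)}\,\dd\nu+|\bar x|^2_{K_\ell(t)},\\
F^{HK}_\ell(t,\nu)&=F_\ell\Bigl(t,\nu,\int\psi\,\dd\nu\Bigr)+\partial_tw_\ell+\sum_j\lambda^{\ell j}w_j
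+\int\Bigl[2\bigl(H(x-\bar x)+K\bar x\bigr)\cdot b+\operatorname{tr}(\sigma^\top H\sigma)\Bigr]\dd\nu,\\
G^{HK}_\ell(\nu)&=G_\ell\Bigl(\nu,\int\psi\,\dd\nu\Bigr)-w_\ell(T,\nu).
\end{align*}
\begin{enumerate}[label=$\mathbf{(A\arabic*)}$,leftmargin=3em,start=3]
\item\label{A3} There are $H,K$ and $c>0$ such that $F^{HK}\ge c\int|u|^2\dd\nu-C$ for all $\nu$ with finite second moment, and $G^{HK}\ge-C$ for all such $\nu$ carried by $\{u=0\}$.
\end{enumerate}
For $H=K=0$ this is ordinary quadratic coercivity. No convexity is assumed.

\medskip\noindent\textbf{Problem N.} Minimize $J^N(u)=\mathcal C(\nu^N,\langle\psi(z^i)\rangle)$ over admissible $u$, subject to \eqref{eq:N}. The infimum is denoted by $V^N$.

\medskip\noindent\textbf{Problem CMF.} Minimize $\mathcal C(\nu,\int\psi\,\dd\nu)$ over square-integrable controls $\alpha$ that are progressive for the filtration of $(\theta,\xi,W)$, subject to
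\begin{equation}\label{eq:minor}
\dd X_t=b_{\theta_t}(t,z_t,\nu_t)\,\dd t+\sigma_{\theta_t}(t,z_t,\nu_t)\,\dd W_t,\qquad X_0=\xi,\qquad z=(X,\alpha),
\end{equation}
where $\nu_t$ is the law of $z_t$ given $\mathcal F^\theta_t$. The infimum is denoted by $\mathscr V_0$.

\section{The Large Population Limit}\label{sec:limit}

An agent of size $\sqrt N$ feels only the homogeneous part of the coefficients. After rescaling, it starts from zero and adds $\psi$ of its state and control to the quadratic moments. This leads to the following family of problems.

\medskip\noindent\textbf{Problem CMF$_k$.} The \emph{common noise} is $(\theta,W^1,\dots,W^k)$. For $i\le k$, the $i$th \emph{major agent} has a square-integrable control $v^i$, progressive for the common noise, and the state
\begin{equation}\label{eq:major}
\dd Z^i_t=b^\infty_{\theta_t}(t,\zeta^i_t)\,\dd t+\sigma^\infty_{\theta_t}(t,\zeta^i_t)\,\dd W^i_t,\qquad Z^i_0=0,\qquad\zeta^i=(Z^i,v^i).
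\end{equation}
The \emph{minor agent} has a square-integrable control $\alpha$, progressive for the common noise and $(\xi,W)$. Its state solves \eqref{eq:minor}, where $\nu_t$ is now the law of $z_t$ given the common noise up to time $t$. Minimize
\[
\mathscr J_k(\alpha,v)=\mathcal C\Bigl(\nu,\ \int\psi\,\dd\nu+\sum_{i=1}^k\psi(\zeta^i)\Bigr).
\]
The infimum is denoted by $\mathscr V_k$.
\medskip

Problem CMF$_0$ is Problem CMF. A major agent may stay at zero, so $\mathscr V_k$ is nonincreasing in $k$. We put $\mathscr V_\infty=\inf_k\mathscr V_k$. Conditioning on the common noise amounts to integrating over the private variables of the minor agent. We denote this integration by $\E^\circ$ and $\PP^\circ$.

Throughout this section, \ref{A1}--\ref{A3} are in force. We first note that extra randomness is of no use.

\begin{Lemma}\label{lem:rand}
The value $\mathscr V_k$ is unchanged if an independent random element $\Upsilon$ is added to the common noise at time $0$, and another one, $U$, is added to the private variables at time $0$. Both may take values in any Polish space.
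\end{Lemma}
\begin{proof}
For almost every fixed value of $\Upsilon$ the controls are admissible, and the cost is the average of the resulting costs. So $\Upsilon$ can be removed.

Next, fix $s\in(0,T)$. The variable $W_s$ has no atoms, so we can generate from it a copy of $U$ and an independent Brownian path $W'$ on $[0,s]$. Put $W'_t=W'_s+W_t-W_s$ for $t>s$. Evaluate the given control and its state at $(U,W')$, and call them $\alpha$ and $X$. The cost is unchanged. The control $\alpha'=\alpha\ind_{\{t>s\}}$ needs no private randomization; let $X'$ be its state, driven by $W$. As $s\to0$, both $X$ and $X'$ are close to $\xi$ in $L^2$ on $[0,s]$. On $[s,T]$ they solve the same equation with the same control. By stability and \eqref{eq:cont}, the costs converge.
\end{proof}

The quadratic adjustment is almost exact for the finite population.

\begin{Lemma}\label{lem:coer}
For every admissible $u$,
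\[
\Bigl|J^N(u)-\E\,w_{\theta_0}(0,\nu^N_0)-\E\Bigl[\int_0^TF^{HK}(\nu^N_t)\,\dd t+G^{HK}(\nu^N_T)\Bigr]\Bigr|\le\frac CN\Bigl(1+\E\int_0^T\|u\|^2\dd t\Bigr).
\]
Hence, for large $N$, we have $J^N(u)\ge\frac c2\E\int_0^T\|u\|^2\dd t-C$ and $|V^N|\le C$.
\end{Lemma}
\begin{proof}
Apply It\^o's formula to $w_{\theta_t}(t,\nu^N_t)=\langle|X^i_t|^2_H\rangle+|\langle X^i_t\rangle|^2_{K-H}$. Its drift is
\[
F^{HK}-F+N^{-1}\bigl\langle\operatorname{tr}(\sigma^{i\top}(K-H)\sigma^i)\bigr\rangle ,\qquad\sigma^i=\sigma(z^i,\nu^N).
\]
The last term is at most $C(1+\|z\|^2)/N$ in absolute value, which gives the estimate. The remaining claims follow from \ref{A3} and $J^N(0)\le C$.
\end{proof}

The next lemma is the main tool. It says that one agent, using its own Brownian motion, can imitate $N$ bounded It\^o processes by repeatedly changing the index it copies.

\begin{Lemma}\label{lem:shadow}
Given $L,\Lambda>0$, there is a sequence $\varepsilon_N\to0$ with the following property. Let $\chi:\R^n\to\R^n$ be Borel, let $h^i=(b^i,\sigma^i)$ be $\mathbb F^N$-progressive, and suppose that almost surely
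\[
Y^i_t=\chi(\xi^i)+\int_0^tb^i_s\,\dd s+\int_0^t\sigma^i_s\,\dd W^i_s,\qquad|Y^i_t|\le L,\qquad\int_0^T\|h_t\|^2\dd t\le\Lambda .
\]
Regard $\mathbb F^N$ as the common noise. Then there is a $\{1,\dots,N\}$-valued process $I$, progressive for $\mathbb F^N$, $(\xi,W)$ and a private randomization $U$, such that
\[
\sup_t\E|\widetilde Y_t-Y^{I_t}_t|^2+\E\vartheta^2\le\varepsilon_N,
\]
where
\[
\widetilde Y_t=\chi(\xi)+\int_0^tb^{I_s}_s\,\dd s+\int_0^t\sigma^{I_s}_s\,\dd W_s,\qquad
\vartheta=\sup_t\max_i|N\PP^\circ(I_t=i)-1| .
\]
\end{Lemma}
\begin{proof}
See \ref{app:shadow}.
\end{proof}

We say that a sequence $(u^N)$ of admissible controls has \emph{uniformly integrable energies} if the variables $e^i=\int_0^T|u^{N,i}_t|^2\dd t$ satisfy $\lim_{R\to\infty}\sup_N\E\langle e^i\ind_{\{e^i>R\}}\rangle=0$. We can now state the limit theorem.

\begin{Theorem}\label{thm:limit}
Suppose that \ref{A1}--\ref{A3} hold.
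\begin{enumerate}[label=\textup{(\roman*)}]
\item $\mathscr V_\infty$ is finite, and $\lim_{N\to\infty}V^N=\mathscr V_\infty$.
\item $\mathscr V_0$ is the infimum of $\liminf_NJ^N(u^N)$ over all sequences with uniformly integrable energies.
\end{enumerate}
\end{Theorem}
\begin{proof}
See \ref{app:limit}.
\end{proof}

Thus, when $\mathscr V_\infty<\mathscr V_0$, every asymptotically optimal sequence concentrates its energy. In particular, giving each agent a copy of a fixed mean-field control is then asymptotically suboptimal.

\section{Validity of the Conditional Mean-Field Type Problem}\label{sec:valid}

A major agent is useful only through its noise. This suggests the following notion.

\begin{Definition}
The dynamics are \emph{quiet at infinity} if, for every control $v^1$ in Problem CMF$_1$, the solution of \eqref{eq:major} satisfies $\sigma^\infty_{\theta_t}(t,\zeta^1_t)=0$ for $\dd t\otimes\PP$-almost every $(t,\omega)$.
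\end{Definition}

\begin{Theorem}\label{thm:quiet}
Suppose that \ref{A1} holds. The following statements are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $V^N\to\mathscr V_0$ for every cost satisfying \ref{A2} and \ref{A3}.
\item The dynamics are quiet at infinity.
\end{enumerate}
If \textup{(ii)} fails, then to any such cost one can add running and terminal terms, bounded below and satisfying \ref{A2}, that make $\mathscr V_0-\lim_NV^N$ arbitrarily large.
\end{Theorem}
\begin{proof}
See \ref{app:quiet}.
\end{proof}

\begin{Remark}
The added terms come from the equivalent cost functional method. In Problem CMF a conditional second moment $y_t$ is absolutely continuous. Hence adding $\int_0^T\phi'(y_t)\dot y_t\,\dd t-\phi(y_T)$ changes the cost only by a constant, for any smooth $\phi$ with bounded derivatives. For the finite population, It\^o's formula produces an extra term containing $\phi''$. The adjustments $H,K$ are affine in the second moment, which is why their error in Lemma~\ref{lem:coer} is of order $1/N$. For nonlinear $\phi$, one major agent can make the error of order one.
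\end{Remark}

We now turn to the linear model of~\cite{GWW}. The drift and the columns of the diffusion are
\begin{equation}\label{eq:lin}
b=Ax+\widehat A\bar x+Bu+\widehat B\bar u+b^0,\qquad
\sigma^a=C^ax+\widehat C^a\bar x+D^au+\widehat D^a\bar u+\sigma^{0,a},
\end{equation}
so that $b^\infty=Ax+Bu$ and $\sigma^{\infty,a}=C^ax+D^au$. An \emph{LQ cost} has running part
\[
\tfrac12\int\bigl(|x|_Q^2+2x^\top Su+|u|_R^2\bigr)\dd\nu+\tfrac12\bigl(|\bar x|_{\widehat Q}^2+2\bar x^\top\widehat S\bar u+|\bar u|_{\widehat R}^2\bigr)+q\cdot\bar x+r\cdot\bar u ,
\]
and a terminal part of the same form in $x$. All coefficients, including the inhomogeneous ones, are bounded functions of $(\theta_t,t)$. We use the hypothesis of \cite[Theorem~4.1]{GWW}.
\begin{enumerate}[label=$\mathbf{(PD^{HK})}$,leftmargin=5em]
\item\label{PD} For some $H,K$, the quadratic parts of $F^{HK}$ and $G^{HK}$ are nonnegative, and the weights of $u-\bar u$ and of $\bar u$ in $F^{HK}$ are uniformly positive definite.
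\end{enumerate}
Let $\mu$ be the state marginal of $\nu$ and $\Sigma$ its covariance. We regard $\Sigma$ as the second moment minus $\bar x\bar x^\top$, so in Problem CMF$_k$ the major agents add $\sum_iZ^iZ^{i\top}$ to it.

\begin{Proposition}\label{prop:LQ}
Consider the dynamics \eqref{eq:lin}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If they are quiet at infinity, then $D^a=0$ for all $a$, $\dd t\otimes\PP$-almost everywhere. For one regime and constant coefficients, they are quiet at infinity if and only if $D^a=0$ and $C^aA^jB=0$ for all $a$ and $0\le j<n$.
\item If an LQ cost satisfies \ref{PD}, and $R$ fails to be positive definite on a set of positive $\dd t\otimes\PP$-measure, then the dynamics are not quiet at infinity.
\item Take an LQ cost satisfying \ref{PD}. Add running and terminal terms $\Phi_\ell(t,\mu,\Sigma)$ that are bounded at $(\delta_0,0)$, Lipschitz in $(\mu,\Sigma)$ with $\Was$ on $\mu$, and at least $-C(1+|\mu|_1+|\Sigma|^{1/2})$. Then \ref{A2} and \ref{A3} hold. If these terms are nondecreasing in $\Sigma$ for the semidefinite order, then $V^N\to\mathscr V_0$.
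\end{enumerate}
\end{Proposition}
\begin{proof}
(i) Under quietness, $\dot Z=AZ+Bv$ and $C^aZ+D^av=0$. Take $v=e\ind_{[s,s+\delta]}$ with $|e|=1$. Then $|Z|\le C\delta$, and hence $|D^ae|\le C\delta$, on $[s,s+\delta]$. Cover $[0,T]$ by such intervals and let $\delta\to0$. For constant coefficients, the solutions of $\dot Z=AZ+Bv$, $Z_0=0$, fill the span of the ranges of the $A^jB$. So $C^a$ must vanish on this span. Conversely, if it does and $D^a=0$, then these solutions also solve \eqref{eq:major}.

(ii) The weight of $u-\bar u$ in $F^{HK}$ is $\frac12R+\sum_aD^{a\top}HD^a$. Hence some $D^a$ is nonzero on the given set.

(iii) Assumption \ref{A2} is clear. Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. Completing squares, the quadratic part of $F^{HK}$ is at least $\delta\|u+\mathcal Tx\|_\nu^2$, where $\delta>0$ and $\mathcal Tx$ is a bounded linear function of $(x,\bar x)$. Subtract $\epsilon e^{-\gamma t}\mathbf I$ from both $H$ and $K$. This adds $\epsilon e^{-\gamma T}\|x\|_\nu^2$ to $G^{HK}$, and adds to $F^{HK}$ at least
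\[
\epsilon e^{-\gamma t}\bigl[(\gamma-C)\|x\|_\nu^2-C\|u+\mathcal Tx\|_\nu^2-C\bigr].
\]
For $\gamma$ large and then $\epsilon$ small, the quadratic parts dominate positive multiples of $\|z\|_\nu^2$ and $\|x\|^2_\nu$, respectively. They absorb the linear terms and $\Phi$, which gives \ref{A3}.

In Problem CMF$_k$, each major agent adds to the LQ cost its own quadratic cost, formed with the unhatted weights. This is nonnegative, by It\^o's formula for $|Z^i|_H^2$ and \ref{PD}. The major agents also increase $\Sigma$. Hence $\mathscr J_k(\alpha,v)\ge\mathscr J_k(\alpha,0)$. With $v=0$, the paths of $W^1,\dots,W^k$ are only a common randomization, so $\mathscr J_k(\alpha,0)\ge\mathscr V_0$ by Lemma~\ref{lem:rand}. Theorem~\ref{thm:limit} completes the proof.
\end{proof}

By (ii), the mechanism that permits a negative control weight $R$ also breaks the mean-field limit for some costs. By (i), the limit also fails for some costs when $\dd X=u\,\dd t+X\,\dd W$, although the volatility is uncontrolled.

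\section{Examples}\label{sec:ex}

Both examples have one regime, $T=1$ and $\xi=0$, so the gap is not caused by the initial distribution.

\medskip\noindent\textbf{Example 1.}
Let $\dd X^i=u^i\dd W^i$ in dimension one, put $s_t=\|X_t\|^2$, and consider
\begin{equation}\label{eq:ex1}
J^N(u)=\E\Bigl[\int_0^1\bigl(\|u_t\|^2-2\min\{s_t,2\}\bigr)\dd t+\min\{s_1,2\}\Bigr].
\end{equation}
Assumptions \ref{A1}--\ref{A3} hold with $H=K=0$. Since $\E s_1=\E\int_0^1\|u\|^2\dd t$, we could equally use the control weight $-1$ and add $2s_1$ to the terminal cost. We claim that
\[
\mathscr V_0=0,\qquad V^N=\mathscr V_1=4\sqrt2-6\quad\text{for every }N\ge1 .
\]

In Problem CMF, $s_t=\E X_t^2$ is nondecreasing. The cost is therefore at least $s_1-\min\{s_1,2\}\ge0$, and the zero control gives $0$.

For Problem N, define
\[
g(\rho)=\begin{cases}2\rho^2,&0\le\rho\le1,\\4\rho-2,&1\le\rho\le2,\\\rho^2+2,&\rho\ge2.\end{cases}
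\]
This function is convex and nondecreasing, and $g(\rho)\le\rho^2+\min\{\rho^2,2\}$, with equality at $\rho=1$ and $\rho=2$. Since $\rho_t=\|X_t\|$ is a submartingale,
\[
J^N(u)\ge\int_0^1\E\bigl[g(\rho_t)-2\min\{\rho_t^2,2\}\bigr]\dd t .
\]
The function $g(\rho)-2\min\{\rho^2,2\}$ vanishes on $[0,1]$, equals $-2(\rho-1)^2$ on $[1,\sqrt2]$, and increases afterwards. Its minimum is $4\sqrt2-6$.

To approach this bound, control only agent $1$, with $u^1=\sqrt N\,v$, and put $Z=X^1/\sqrt N$. Use $v_t=(\delta-t)^{-1/2}$ until $|Z|=\sqrt2$, which happens before time $\delta$. Then wait until time $1-\delta$, and use $v_t=(1-t)^{-1/2}$ until $|Z|\in\{1,2\}$. This control is admissible because $Z$ is bounded, and $\E|Z_1|=\sqrt2$. Its cost is $\E g(|Z_1|)-4+O(\delta)=4\sqrt2-6+O(\delta)$. The same $v$ with $\alpha=0$ has the same cost in Problem CMF$_1$, and $\mathscr V_1\ge\lim_NV^N$ by Theorem~\ref{thm:limit}. This proves the claim.

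The nonlinear terms in \eqref{eq:ex1} are bounded and Lipschitz for the $2$-Wasserstein distance. The gap persists if they are smoothed with small uniform error. Hence the conclusion of the limit theorems in~\cite{Lacker,DPT} fails when both exponents equal two.

\medskip\noindent\textbf{Example 2.}
No fixed number of major agents suffices for all problems. Given $k\ge1$, let $n=k+1$ and $\dd X=u\,\dd W$, with $u$ scalar and $W$ of dimension $n$. The running cost is the second moment of $u$. The terminal cost is $-\kappa\min\{\lambda_k-\lambda_{k+1},1\}$, where $\lambda_1\ge\dots\ge\lambda_{k+1}$ are the eigenvalues of the second moment matrix of the state.

The conditional second moment of the minor agent is always a multiple of the identity. With fewer than $k$ major agents we thus have $\lambda_k=\lambda_{k+1}$, so $\mathscr V_0=\dots=\mathscr V_{k-1}=0$. With $k$ major agents, take $\alpha=0$ and $v^i=1$. The matrix is then $\sum_{i\le k}W^i_1W_1^{i\top}$, which has rank $k$ almost surely. Hence $\mathscr V_k<0$ for large $\kappa$.

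\section{Financial Applications}\label{sec:fin}

Consider $N$ investors who share the market regime and face independent Brownian risks. Each follows the wealth equation with liability of \cite[Section~6]{GWW}, which has the form
\[
\dd X^i=(rX^i+\mathsf b^\top u^i-\mathsf a)\,\dd t+(\varsigma^\top u^i-\mathsf c)^\top\dd W^i .
\]
The coefficients are bounded functions of $(\theta_t,t)$, and $\varsigma\varsigma^\top$ is uniformly positive definite. Let $\bar X_t$ and $\Sigma_t$ be the cross-sectional mean and variance. For risk aversions $\gamma_\ell>0$, it is shown in~\cite{GWW} that the criterion $\E[\frac12\gamma_{\theta_T}\Sigma_T-\bar X_T]$ satisfies \ref{PD}.

By Proposition~\ref{prop:LQ}(iii), the conditional mean-variance value is therefore the limit of the $N$-investor values. The same holds for
\[
\E\bigl[\tfrac12\gamma_{\theta_T}\Sigma_T-\bar X_T+\Phi_{\theta_T}(\bar X_T,\Sigma_T)\bigr]
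\]
whenever $\Phi$ is Lipschitz and nondecreasing in the variance, convex or not. Uniform approximation extends this to a standard deviation penalty $\Phi=\kappa\sqrt\Sigma$ with $\kappa\ge0$.

The wealth dynamics are not quiet at infinity, and monotonicity cannot simply be dropped from Proposition~\ref{prop:LQ}(iii). Take $T=1$, zero initial wealth, $\varsigma=1$ and $r=\mathsf a=\mathsf b=\mathsf c=0$. Consider
\[
\E\Bigl[\Sigma_1-\bar X_1+\min\{\Sigma_1,2\}-2\int_0^1\min\{\Sigma_t,2\}\,\dd t\Bigr],
\]
which adds a capped terminal penalty and a capped reward for dispersion to the mean-variance criterion. In each Problem CMF$_k$ the mean is zero, so this cost coincides with that of Example~1. The $N$-investor values thus converge to $4\sqrt2-6$, whereas the mean-field value is $0$. The limit is approached by placing all the risk in a single account.

\section{Concluding remarks}\label{sec:end}

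Under \ref{A1}--\ref{A3}, the large population limit is a conditional mean-field type problem enlarged by major agents. The enlargement leaves the value unchanged for all costs in this class exactly when the dynamics are quiet at infinity.

We have not obtained rates of convergence in $N$ or in $k$. Our dynamics depend on the law only through the $1$-Wasserstein distance, and the only exogenous common noise is the Markov chain. It would be interesting to treat dynamics that depend on the variance, Brownian common noise, and the corresponding games.

\appendix

\section{Proof of Lemma~\ref{lem:shadow}}\label{app:shadow}

\begin{proof}
Fix $\epsilon>0$. It suffices to obtain the bound $C_n\epsilon^2+o(1)$, where $C_n$ depends only on $n$, and $o(1)\to0$ as $N\to\infty$ uniformly over the data for given $(L,\Lambda,\epsilon)$. Let $\phi$ be the probability density on $\R^n$ proportional to $e^{-|x|/\epsilon}$, and put $A=e^{2(L+1)/\epsilon}$. We have
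\begin{equation}\label{eq:phi}
e^{-|g|/\epsilon}\phi(x)\le\phi(x-g)\le e^{|g|/\epsilon}\phi(x),\qquad\Bigl(\int|x|^4\phi(x)\,\dd x\Bigr)^{1/2}\le C_n\epsilon^2 .
\end{equation}

\textit{Step 1: Construct the index process.}
Fix $N$ and $\delta>0$. Truncate $h$, and replace it on each cell of a fine uniform grid by its average over the preceding cell (by zero on the first cell). This gives bounded adapted step processes $\hat h^i=(\hat b^i,\hat\sigma^i)$ with
\[
\E\int_0^T\sum_i|\hat h^i-h^i|^2\dd t\le\delta,\qquad\int_0^T\|\hat h\|^2\dd t\le\Lambda .
\]
Keeping $\hat h$ fixed, refine the grid to points $t_j=j\Delta$. Below, $O(\cdot)$ refers to $\Delta\to0$. Its constants may depend on $N$, $\epsilon$ and the bound on $\hat h$, but not on $j$, $x$ or $\omega$.

Define $\widehat Y^i$ as $Y^i$, with $\hat h^i$ in place of $h^i$. Let $j_*$ be the first $j$ with $\max_i|\widehat Y^i_{t_j}|>L+1$. By Doob's inequality, $\PP(j_*<\infty)\le C\delta$. Put
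\[
f_j(x)=\bigl\langle\phi(x-\widehat Y^i_{t_j})\bigr\rangle,\qquad\pi^i_j(x)=\frac{\phi(x-\widehat Y^i_{t_j})}{Nf_j(x)} .
\]
By \eqref{eq:phi}, $N\pi^i_j\le A$ for $j<j_*$.

Let $x_0=\chi(\xi)+\Gamma$, where $\Gamma$ is an independent private variable with density $\phi$. At time $t_j$, use fresh private randomness to draw $I_j$. Its probabilities are $\pi^i_j(x_j)$ if $j<j_*$, and uniform otherwise. Then set
\[
x_{j+1}=x_j+\hat b^{I_j}_{t_j}\Delta+\hat\sigma^{I_j}_{t_j}(W_{t_{j+1}}-W_{t_j}).
\]
Let $I_t=I_j$ on $[t_j,t_{j+1})$, with a last draw at time $T$.

Given the common noise, $(x_j)$ is a Markov chain. For $j<j_*$ its transition kernel is the Gaussian mixture
\[
P_j(x,\cdot)=\sum_i\pi^i_j(x)\,\mathcal N\bigl(x+\hat b^i_{t_j}\Delta,\ \hat\sigma^i_{t_j}\hat\sigma^{i\top}_{t_j}\Delta\bigr).
\]
Let $\rho_j$ be the density of $x_j$ under $\PP^\circ$. Write $\E_j$ for conditional expectation given $\mathcal F^N_{t_j}$. Then $\rho_0=\E f_0$, and on $\{j<j_*\}$,
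\begin{equation}\label{eq:key}
\rho_{j+1}=\rho_jP_j\ \text{ is }\mathcal F^N_{t_j}\text{-measurable},\qquad\E_jf_{j+1}=f_jP_j .
\end{equation}
The last identity holds because $\pi^i_jf_j=N^{-1}\phi(\cdot-\widehat Y^i_{t_j})$, and $P_j$ convolves this function with the conditional law of $g^i=\widehat Y^i_{t_{j+1}}-\widehat Y^i_{t_j}$.

\textit{Step 2: Estimate the divergence.}
Put $D_j=\int\rho_j^2/f_j\,\dd x=1+\int(\rho_j-f_j)^2/f_j\,\dd x$. Work on $\{j<j_*\}$, fix $x$, and let $r=f_{j+1}(x)/(f_jP_j)(x)$. Then $\E_jr=1$, so
\[
\E_j\frac1r=1+\E_j(r-1)^2-\E_j\frac{(r-1)^3}r .
\]
By \eqref{eq:phi}, $|\log r|\le\max_i|g^i|/\epsilon+O(\Delta^{1/2})$. The last expectation is therefore $O(\Delta^{3/2})$. The $g^i$ are conditionally independent, and \eqref{eq:phi} bounds the conditional variance of $\phi(x-\widehat Y^i_{t_j}-g^i)$ by
\[
\phi(x-\widehat Y^i_{t_j})^2\,\E_j\bigl(e^{|g^i|/\epsilon}-1\bigr)^2\le A^2f_j(x)^2\bigl(\epsilon^{-2}|\hat\sigma^i_{t_j}|^2\Delta+O(\Delta^{3/2})\bigr).
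\]
Also $f_jP_j\ge f_j/2$ for small $\Delta$. Hence
\[
\E_j\frac1r\le1+\kappa_j,\qquad\kappa_j=\frac{4A^2}{\epsilon^2N}\|\hat\sigma_{t_j}\|^2\Delta+O(\Delta^{3/2}),
\]
where we take the last term to be a nonnegative constant. For small $\Delta$, we have $\sum_j\kappa_j\le C_1/N$ almost surely, with $C_1=4A^2\Lambda/\epsilon^2+1$.

The Cauchy--Schwarz inequality gives $(\rho_jP_j)^2\le\bigl((\rho_j^2/f_j)P_j\bigr)(f_jP_j)$. With \eqref{eq:key}, this yields
\[
\E_jD_{j+1}\le(1+\kappa_j)\int\frac{(\rho_jP_j)^2}{f_jP_j}\,\dd x\le(1+\kappa_j)D_j\qquad\text{on }\{j<j_*\}.
\]
At time $0$, $r=f_0(x)/\rho_0(x)$ is an average of $N$ independent variables with mean $1$ and values in $[1/A,A]$. Thus $\E[1/r]=1+\E[(r-1)^2/r]\le1+A^3/N$, and so $\E D_0\le1+A^3/N$.

It follows that
\[
D_{j\wedge j_*}\prod_{l<j\wedge j_*}(1+\kappa_l)^{-1}-e^{-C_1/N}
\]
is a nonnegative supermartingale with initial mean at most $(A^3+C_1)/N$. By the maximal inequality, $\max_{j<j_*}D_j\to1$ in probability. Moreover, $\E D_{j\wedge j_*}\le2$ for large $N$. Both statements are uniform over the data.

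\textit{Step 3: Conclude.}
For $j<j_*$,
\[
|N\PP^\circ(I_j=i)-1|=\Bigl|\int N\pi^i_j\,(\rho_j-f_j)\,\dd x\Bigr|\le A\min\{1,(D_j-1)^{1/2}\}.
\]
For $j\ge j_*$ the left side vanishes. Hence $\E\vartheta^2=o(1)$. For $j<j_*$, the Cauchy--Schwarz inequality and \eqref{eq:phi} also give
\[
\E^\circ|x_j-\widehat Y^{I_j}_{t_j}|^2=\int\bigl\langle|x-\widehat Y^i_{t_j}|^2\phi(x-\widehat Y^i_{t_j})\bigr\rangle\frac{\rho_j}{f_j}\,\dd x\le C_n\epsilon^2D_j^{1/2}.
\]
For $t\in[t_j,t_{j+1})$, or $t=t_j=T$, we have
\[
|\widetilde Y_t-Y^{I_t}_t|\le|\Gamma|+|x_j-\widehat Y^{I_j}_{t_j}|+R_t .
\]
Here $R_t$ collects the errors from replacing $h$ by $\hat h$ and the increments over $[t_j,t]$, so $\E R_t^2\le C\delta+O(\Delta)$. We use this bound on $\{j_*=\infty\}$.

Since $\int_0^T|h^{I_t}_t|^2\dd t\le N\Lambda$, the fourth moment of $\widetilde Y_t-Y^{I_t}_t$ is bounded independently of $\delta$ and $\Delta$. The event $\{j_*<\infty\}$ therefore contributes at most $C_N\sqrt\delta$. Choosing first $\delta$ and then $\Delta$ small, depending on $N$, gives $\sup_t\E|\widetilde Y_t-Y_t^{I_t}|^2\le C_n\epsilon^2+1/N$ for large $N$.
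\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

\begin{proof}
\textit{Step 1: Show that $\limsup_NV^N\le\mathscr V_k$.}
Let $(\alpha,v)$ be admissible for Problem CMF$_k$, with processes $z,\nu,\zeta^i$. For $i\le k$, put $\tilde z^i=\sqrt N\zeta^i$. For $k<i\le N$, let $\tilde z^i$ be the copy of $z$ obtained by replacing $(\xi,W)$ with $(\xi^i,W^i)$. Write $\tilde z^i=(\widetilde X^i,u^i)$ and $\tilde\nu^N=\langle\delta_{\tilde z^i}\rangle$. Then $u$ is admissible for Problem N.

Given the common noise, the copies are independent and identically distributed. The first $k$ agents contribute $N^{-1/2}\sum_i|\zeta^i|$ to the first moment, and exactly $\sum_i\psi(\zeta^i)$ to $\langle\psi(\tilde z^i)\rangle$. Averages of identically distributed integrable functions on $[0,T]\times\Omega$ are uniformly integrable. The law of large numbers thus gives
\begin{equation}\label{eq:lln}
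\nm{\Was(\tilde\nu^N,\nu)}\to0,\qquad
\E\int\Bigl|\langle\psi(\tilde z^i)\rangle-\int\psi\,\dd\nu-\sum_{i\le k}\psi(\zeta^i)\Bigr|\dd\mathfrak m\to0 .
\end{equation}
The processes $\widetilde X^i$ solve \eqref{eq:N}, with empirical measure $\tilde\nu^N$, up to the following errors. For $i>k$, the error in the coefficients is at most $C\Was(\tilde\nu^N,\nu)$. For $i\le k$, the initial error is $|\xi^i|$, and by \eqref{eq:rec} the error in the coefficients is at most $\beta\sqrt N|\zeta^i|+C_\beta+C|\tilde\nu^N|_1$. By stability, the true states satisfy
\[
\limsup_N\E\sup_t\|X_t-\widetilde X_t\|^2\le C\beta^2\qquad\text{for every }\beta>0 .
\]
Together with \eqref{eq:lln} and \eqref{eq:cont}, this gives $J^N(u)\to\mathscr J_k(\alpha,v)$. Hence $\limsup_NV^N\le\mathscr V_\infty$, and $\mathscr V_\infty$ is finite by Lemma~\ref{lem:coer}. For $k=0$ the energies are identically distributed, so they are uniformly integrable.

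\medskip
For the lower bounds, take any sequence $u=u^N$ with $\E\int_0^T\|u\|^2\dd t\le C$, and fix $\eta\in(0,1)$. From now on $C$ does not depend on $\eta$, and $o(1)$ refers to $N\to\infty$ with $\eta$ fixed. We use the following fact twice. If $\Xi\ge0$, $\E\Xi\le C$ and $a\ge1$, then
\begin{equation}\label{eq:pig}
s\,\PP(\Xi\ge s)\le\eta\qquad\text{for some }s\in[a,ae^{C/\eta}].
\end{equation}
Otherwise, integrating $\PP(\Xi\ge s)>\eta/s$ over this interval would give $\E\Xi>C$.

\textit{Step 2: Truncate the initial states and the total energy.}
Choose $\chi(x)=x\ind_{\{|x|\le R\}}$ with $\E|\xi-\chi(\xi)|^2\le\eta$. Replace the initial states by $\chi(\xi^i)$, keeping the control processes. This changes the cost by at most $C\sqrt\eta$.

Let $\Xi_t=\sup_{s\le t}\|X_s\|^2+\int_0^t\|u\|^2\dd s$. By \eqref{eq:pig}, choose $\Lambda\ge R^2+1$, bounded independently of $N$, with $\Lambda\PP(\Xi_T\ge\Lambda)\le\eta$. Let $\tau$ be the first time that $\Xi$ reaches $\Lambda$, and replace $u$ by $u\ind_{\{t<\tau\}}$. Compare the transformed costs in Lemma~\ref{lem:coer}, which differ only after $\tau$ and on $\{\tau<T\}$. There the old cost is at least $-C$ by \ref{A3}. The new one has conditional expectation at most $C(1+\|X_\tau\|^2)\le C\Lambda$. So $J^N$ increases by at most $C\eta+C/N$.

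We keep the notation $u,X,z,\nu^N$ for the modified system. With $\Theta=\int(1+\|z_t\|^2)\,\mathfrak m(\dd t)$, it satisfies
\[
\int_0^T\|u\|^2\dd t\le\Lambda,\qquad\E\Theta+\E\bigl\langle\sup_t|X^i_t|^2\bigr\rangle\le C,\qquad\sup_N\E\Theta^2<\infty .
\]
The last bound is the fourth moment estimate in the norm $\|\cdot\|$, and may depend on $\eta$.

\textit{Step 3: Construct the major agents.}
For $L>R$, put
\[
\tau_i=\inf\{t:\max(|X^i_t|,\|X_t\|)\ge L\},\qquad\mathfrak q=\langle\ind_{\{\tau_i\le T\}}\rangle,
\]
with $\inf\emptyset=\infty$. Apply \eqref{eq:pig} to $\sup_t\max(|X^i_t|,\|X_t\|)^2$ with a uniformly random index $i$. This gives $L$ with $L^2\E\mathfrak q\le\eta$. We can take $L$ above any prescribed constant and bounded independently of $N$. Since $\E[\mathfrak q\Theta]\le(\E\mathfrak q\,\E\Theta^2)^{1/2}$, we may therefore assume
\begin{equation}\label{eq:small}
L^2\E\mathfrak q\le\eta,\qquad C_\eta^2\,\E\mathfrak q\le\eta,\qquad\E[\mathfrak q\Theta]\le\eta,
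\end{equation}
where $C_\eta$ is the constant in \eqref{eq:rec} for $\beta=\eta$. Split
\[
\mathring z^i_t=z^i_t\ind_{\{t<\tau_i\}},\qquad\check z^i_t=z^i_t\ind_{\{t\ge\tau_i\}},\qquad\text{so that}\quad\psi(z^i)=\psi(\mathring z^i)+\psi(\check z^i).
\]

We build controls for Problem CMF$_N$, with $(\xi^1,\dots,\xi^N)$ as a common randomization. Set $v^i=N^{-1/2}u^i\ind_{\{t\ge\tau_i\}}$. By homogeneity, $\sqrt NZ^i$ solves \eqref{eq:major} with control $u^i\ind_{\{t\ge\tau_i\}}$, and it vanishes up to $\tau_i$. At time $\tau_i$, the difference $X^i-\sqrt NZ^i$ has norm at most $L$. Afterwards, by \eqref{eq:rec}, its coefficients are bounded by
\[
C|X^i-\sqrt NZ^i|+\eta|z^i|+C_\eta+C\|z\| .
\]
Apply Gronwall's inequality, average over $i$, and use \eqref{eq:small}. This gives $\nm{\,\|\sqrt N\zeta-\check z\|\,}^2\le C\eta$. Since $\sum_i\psi(\zeta^i)=\langle\psi(\sqrt N\zeta^i)\rangle$, we obtain
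\begin{equation}\label{eq:majmom}
\E\int\Bigl|\sum_i\psi(\zeta^i)-\langle\psi(\check z^i)\rangle\Bigr|\dd\mathfrak m\le C\sqrt\eta .
\end{equation}

\textit{Step 4: Construct the minor agent.}
Let $Y^i_t=X^i_{t\wedge\tau_i}$, whose coefficients are $h^i=h(z^i,\nu^N)\ind_{\{t<\tau_i\}}$. Then $|Y^i|\le L$, and almost surely
\[
\int_0^T\|h\|^2\dd t+\int\|\mathring z\|^2\dd\mathfrak m\le C(1+L^2+\Lambda).
\]
Lemma~\ref{lem:shadow} provides $I$, $\widetilde Y$ and $\vartheta$. Give the minor agent the control $\alpha_t=u^{I_t}_t\ind_{\{t<\tau_{I_t}\}}$ and, for the moment, the initial state $\chi(\xi)$. Denote its state by $X^\circ$, and let $\nu$ be the conditional law of $z^\circ=(X^\circ,\alpha)$.

For $\mathcal F^N_T$-measurable $a^i$, we have
\begin{equation}\label{eq:label}
|\E^\circ a^{I_t}-\langle a^i\rangle|\le\vartheta\langle|a^i|\rangle .
\end{equation}
In particular, $\nm{\alpha}^2\le\nm{\mathring z^I}^2\le C+o(1)$. Put $d_t=|z^\circ_t-\mathring z^{I_t}_t|$. The control components agree, so
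\[
d_t\le|X^\circ_t-\widetilde Y_t|+|\widetilde Y_t-Y^{I_t}_t|+L\ind_{\{t\ge\tau_{I_t}\}} .
\]
Apply \eqref{eq:label} to $1$-Lipschitz test functions vanishing at $0$, and use $\langle|\check z^i|\rangle\le\sqrt{\mathfrak q}\,\|z\|$. This gives
\[
\Was(\nu_t,\nu^N_t)\le\E^\circ d_t+\vartheta\|\mathring z_t\|+\sqrt{\mathfrak q}\,\|z_t\| .
\]
Finally, by \ref{A1},
\[
|h(z^\circ_t,\nu_t)-h^{I_t}_t|\le C\bigl(d_t+\Was(\nu_t,\nu^N_t)\bigr)+C(1+\|z_t\|)\ind_{\{t\ge\tau_{I_t}\}} .
\]
In these three inequalities, consider the terms on the right that do not involve $X^\circ$ or $\nu$. By \eqref{eq:label}, \eqref{eq:small} and Lemma~\ref{lem:shadow}, their squared $\nm{\cdot}$ norms sum to at most
\[
C\,\E\bigl[(1+\vartheta)\mathfrak q(L^2+\Theta)\bigr]+C(1+L^2+\Lambda)\varepsilon_N\le C\eta+o(1).
\]
Gronwall's inequality for $X^\circ-\widetilde Y$ now yields
\begin{equation}\label{eq:minlaw}
\nm{d}^2+\nm{\Was(\nu,\nu^N)}^2\le C\eta+o(1).
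\end{equation}
By \ref{A2} and \eqref{eq:label}, it follows that
\begin{equation}\label{eq:minmom}
\E\int\bigl|\E^\circ\psi(z^\circ)-\langle\psi(\mathring z^i)\rangle\bigr|\dd\mathfrak m
\le C\nm{\,|z^\circ|+|\mathring z^I|\,}\,\nm{d}+C\,\E\Bigl[\vartheta\int\|\mathring z\|^2\dd\mathfrak m\Bigr]\le C\sqrt\eta+o(1).
\end{equation}

\textit{Step 5: Conclude.}
By \eqref{eq:cont} and \eqref{eq:majmom}, \eqref{eq:minlaw}, \eqref{eq:minmom}, the cost of $(\alpha,v)$ differs from that of the modified $N$-agent system by at most $C\sqrt\eta+o(1)$. Since $\nm\alpha^2\le C+o(1)$, restoring the initial state $\xi$ of the minor agent changes its cost by at most the same amount. By Step~2 and Lemma~\ref{lem:rand},
\[
\mathscr V_\infty\le\mathscr J_N(\alpha,v)\le J^N(u^N)+C\sqrt\eta+o(1).
\]
By Lemma~\ref{lem:coer}, asymptotically optimal controls have bounded expected energy. Letting $N\to\infty$ and then $\eta\to0$ gives $\liminf_NV^N\ge\mathscr V_\infty$. This proves (i).

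Suppose now that the energies are uniformly integrable. Step~2 only decreases them. In Step~3 we may then take $L$ so large that also $\E\langle e^i\ind_{\{\tau_i\le T\}}\rangle\le\eta$. This gives $\sum_i\nm{v^i}^2\le\eta$, and hence $\sum_i\nm{\zeta^i}^2\le C\eta$. Replacing $v$ by $0$ changes the cost by at most $C\eta$. The paths of $W^1,\dots,W^N$ are then only a common randomization, and Lemma~\ref{lem:rand} gives $\liminf_NJ^N(u^N)\ge\mathscr V_0$. Together with Step~1 for $k=0$, this proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:quiet}}\label{app:quiet}

\begin{proof}
\textit{Step 1: Show that \textup{(ii)} implies \textup{(i)}.}
By Theorem~\ref{thm:limit}, it suffices to show that $\mathscr J_k(\alpha,v)\ge\mathscr V_0$ for all $k$ and $(\alpha,v)$. Freezing the other Brownian motions and using (ii), we get $\sigma^\infty(\zeta^i)=0$ for every $i$. Hence $Z^i$ also solves \eqref{eq:major} with $W$ in place of $W^i$.

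Let $0<\delta<1/k$. The minor agent privately draws a type, equal to each $i\in\{1,\dots,k\}$ with probability $\delta$, and to $0$ otherwise. Put $\tilde z=z$ for type $0$, and $\tilde z=\zeta^i/\sqrt\delta$ for type $i$. Let $\tilde\nu$ be the conditional law of $\tilde z$, and $\alpha^\delta$ its control component. Then
\[
\Was(\tilde\nu,\nu)\le k\delta|\nu|_1+\sqrt\delta\sum_i|\zeta^i|,\qquad
\int\psi\,\dd\tilde\nu=(1-k\delta)\int\psi\,\dd\nu+\sum_i\psi(\zeta^i).
\]
The state component of $\tilde z$ solves \eqref{eq:minor}, with law $\tilde\nu$, up to the errors listed in Step~1 of \ref{app:limit}, with $1/\delta$ in place of $N$. By stability and \eqref{eq:cont}, $\mathscr J_k(\alpha^\delta,0)\to\mathscr J_k(\alpha,v)$ as $\delta\to0$. Lemma~\ref{lem:rand} gives $\mathscr J_k(\alpha^\delta,0)\ge\mathscr V_0$.

\textit{Step 2: Define an additional cost when \textup{(ii)} fails.}
There are a control $v$ and a unit vector $e$ such that the solution $\zeta=(Z,v)$ of \eqref{eq:major} has $e^\top\sigma^\infty(\zeta)\ne0$ on a set of positive measure. Introduce the three quadratic moments
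\[
\psi'(z)=\Bigl((e\cdot x)^2,\ \ 2(e\cdot x)(e\cdot b^\infty(z))+|e^\top\sigma^\infty(z)|^2,\ \ |z|^2\Bigr).
\]
In Problem CMF, put $y=\int\psi'\dd\nu$. By It\^o's formula, $y_1$ is absolutely continuous, with $\dot y_1=\E^\circ[2(e\cdot X)(e\cdot b)+|e^\top\sigma|^2]$. By \eqref{eq:rec} and Young's inequality, for each $\beta>0$ there is $C'_\beta$, independent of the control, such that
\begin{equation}\label{eq:ydot}
|\dot y_1-y_2|\le\beta y_3+C'_\beta(1+|\nu|_1^2).
\end{equation}
Let $T_R$ be the projection of $\R$ onto $[-R,R]$, and let $y_0=\E(e\cdot\xi)^2$. For $R,\beta,s>0$, define
\begin{align*}
f(y)&=-\exp(-y_1^+)\,T_R(y_2)+|y_2-T_R(y_2)|+\beta|y_3|,\\
F'(\nu,y)&=s\,f(y/s)+C'_\beta(1+|\nu|_1^2),\qquad
G'(y)=s\bigl(\exp(-y_0/s)-\exp(-y_1^+/s)\bigr).
\end{align*}
The function $f$ is Lipschitz, so $(\psi',F',G')$ satisfies \ref{A2}. Also $F'\ge-Rs$ and $G'\ge-s$. Write $\mathscr P_k$ for the corresponding functional in Problem CMF$_k$.

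\textit{Step 3: Compare $\mathscr P_0$ and $\mathscr P_1$.}
We have $f(y)\ge-\exp(-y_1^+)y_2+\beta|y_3|$. In Problem CMF, \eqref{eq:ydot} therefore gives
\[
\int_0^TF'\dd t\ge-\int_0^T\exp(-y_1/s)\,\dot y_1\,\dd t=-G'(y(T)).
\]
Hence $\mathscr P_0(\alpha)\ge0$ for every $\alpha$.

In Problem CMF$_1$, use the controls $(0,\sqrt s\,v)$, and put $\hat y=\psi'(\zeta)$. The moments equal $s\hat y$ plus those of the uncontrolled minor agent, which do not depend on $s$. Thus
\[
\lim_{s\to\infty}\frac{\mathscr P_1(0,\sqrt s\,v)}s=\E\Bigl[\int_0^Tf(\hat y)\,\dd t+1-\exp(-\hat y_1(T))\Bigr].
\]
Let $R\to\infty$ and $\beta\to0$. By dominated convergence and It\^o's formula for $\exp(-\hat y_1)$, the right side tends to
\[
-2\,\E\int_0^T\exp(-\hat y_1)\,(e\cdot Z)^2\,|e^\top\sigma^\infty(\zeta)|^2\dd t .
\]
By the occupation times formula, $e^\top\sigma^\infty(\zeta)=0$ almost everywhere on $\{e\cdot Z=0\}$. The last expression is therefore strictly negative. We can fix $R$ and $\beta$, and then $s$, so that $\mathscr P_1(0,\sqrt s\,v)<0$.

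\textit{Step 4: Conclude.}
Take any cost satisfying \ref{A2} and \ref{A3}; the second moment of the control is one such running cost. Append $\psi'$ to its moments and add $\kappa(F',G')$ with $\kappa>0$. Both assumptions are preserved. By Step~3, $\mathscr V_0$ does not decrease, while $\mathscr V_1\to-\infty$ as $\kappa\to\infty$. Since $\lim_NV^N\le\mathscr V_1$ by Theorem~\ref{thm:limit}, the gap is arbitrarily large. In particular, (i) fails.
\end{proof}

\end{document}
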